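# What the Value Function of One Investor Reveals about an Incomplete Market

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [S01], W. Schachermayer studies the maximal expected utility $u(x)$ of an investor with initial endowment $x$ and utility function $U:\mathbb R\to\mathbb R$, who trades a locally bounded semimartingale. We ask what the function $u$ reveals about the market. For exponential utility it reveals one number. We give an explicit analytic utility function, with reasonable asymptotic elasticity and nearly constant absolute risk aversion, for which it reveals much more.

In every market where the problem is non-degenerate, this value function determines the law of the optimal terminal wealth for each endowment. If it equals the value function of a market with finitely many states, it also determines the value functions of all other investors. It then determines the probabilities and the attainable claims as well, once the states that no investor distinguishes have been merged. For almost every arbitrage-free one-period market with $d\ge2$ assets and $N\ge 2d+1$ states, finitely many approximate values of $u$ exclude every model with fewer assets and every model with continuous prices, whatever its filtration. An example with a continuum of states shows that, without finiteness, even the value functions of all investors together need not determine the joint law of their optimal wealths.

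**Key words:** utility maximization, incomplete markets, inverse problem, number of assets.

## 1 Introduction

We work in the setting of [S01], the companion to [KS99] in which wealth may become negative. A *utility function* is a continuously differentiable, increasing, strictly concave function $U:\mathbb R\to\mathbb R$ with $U'(-\infty)=\infty$ and $U'(\infty)=0$. It has *reasonable asymptotic elasticity* if
$$\limsup_{x\to\infty}\frac{xU'(x)}{U(x)}<1<\liminf_{x\to-\infty}\frac{xU'(x)}{U(x)}.$$
For a price process $S$, let $\mathcal M^e(S)$ and $\mathcal M^a(S)$ be the sets of equivalent and of absolutely continuous local martingale measures. A strategy $H$ is *admissible* if $H\cdot S$ is bounded below by a constant. In that case $H\cdot S$ is a local martingale and a supermartingale under each $Q\in\mathcal M^a(S)$ [AS94].

**Definition 1.1** A *market* is a locally bounded $\mathbb R^m$-valued semimartingale $S$ on a space $(\Omega,\mathcal F_T,(\mathcal F_t)_{0\le t\le T},P)$ satisfying the usual conditions, with $\mathcal F_0$ trivial, such that $\mathcal M^e(S)\neq\emptyset$ and
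$$\sup_{H\text{ admissible}}E\big[-e^{-(H\cdot S)_T}\big]<0. \tag{1}$$
It is *finite* if $\Omega$ consists of finitely many states of positive probability.

Condition (1) is the non-degeneracy assumption (9) of [S01] for exponential utility. The probability space, the filtration and the number $m$ of risky assets may all vary from one market to another.

The value function is
$$u_U(x)=\sup_{H\text{ admissible}}E\big[U(x+(H\cdot S)_T)\big].$$
Optimizers are sought in the set $\mathcal C_U(x)$ of all $]-\infty,\infty]$-valued $F$ such that $U(F)$ is an $L^1$-limit of integrable variables $U(G_n)$, with $G_n\le x+(H^n\cdot S)_T$ and $H^n$ admissible.

We use the following part of [S01, theorem 2.2]. If $U$ has reasonable asymptotic elasticity and $u_U<U(\infty)$, there is a unique optimizer $\hat F(x)\in\mathcal C_U(x)$, and for some $y>0$ and $\hat Q\in\mathcal M^a(S)$,
$$U'(\hat F(x))=y\,\frac{d\hat Q}{dP},\qquad E\big[\hat F(x)\,U'(\hat F(x))\big]=xy, \tag{2}$$
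where $0\cdot\infty=0$. If $\hat Q\in\mathcal M^e(S)$, then $\hat F(x)=x+(H\cdot S)_T$ with $H\cdot S$ a uniformly integrable $\hat Q$-martingale.

Section 3 of [S01] fixes $U$ and designs markets in which $u_U$ takes unexpected forms. All of them have a single continuous stock. This suggests two questions. *Does one stock suffice to produce every value function of $U$? More generally, how much of the market can be read off from $u_U$?* The second is a financial version of Kac's question about the shape of a drum [K66].

For $U(x)=-e^{-x}$ the value function is a multiple of $U$, so it carries one number. This comes from translation invariance, which is available because wealth ranges over the whole line. We exploit the same invariance for a perturbed utility function. Fix $0<\varepsilon\le\frac12$ and put
$$U_*(x)=-e^{-x}\Big(1+\varepsilon\sum_{k=1}^\infty c_k\cos(\lambda_kx)\Big),\qquad \lambda_k=\tan k,\quad c_k=2^{-k}e^{-\lambda_k^2}. \tag{3}$$
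This function is entire. By (4) below it is a utility function with reasonable asymptotic elasticity, and its absolute risk aversion lies between $\frac{1-\varepsilon}{1+\varepsilon}$ and $\frac{1+\varepsilon}{1-\varepsilon}$. **From now on $u$ means $u_{U_*}$.**

No value function can detect an independent fair bet which every investor declines. So we must specify the part of a market that is to be recovered. In a finite market the gains $(H\cdot S)_T$ form a linear space. For every utility function there is a unique optimal wealth, characterized by its marginal utility being orthogonal to this space.

**Definition 1.2** In a finite market, let $A_1,\dots,A_N$ be the atoms of the $\sigma$-algebra generated by the optimal terminal wealths for all utility functions and all endowments. The *shape* of the market is the pair $(p,K)$, up to relabelling, where
$$p_i=P[A_i],\qquad K=\Big\{g\in\mathbb R^N:\ \sum_i g_i1_{A_i}=(H\cdot S)_T\text{ for some }H\Big\}.$$

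We write $\langle f,g\rangle=\sum_ip_if_ig_i$, take orthogonal complements for this product, and multiply vectors coordinatewise.

**Definition 1.3** The *jump rank* of $S$ is the least $r\ge0$ for which there are predictable $\mathbb R^m$-valued processes $\Gamma^1,\dots,\Gamma^r$ such that, almost surely, $\Delta S_t\in\operatorname{span}(\Gamma^1_t,\dots,\Gamma^r_t)$ for all $t$.

The jump rank is at most the number of assets, and it is zero for continuous prices.

Theorem 2.2 shows that $u$ determines the law of each $\hat F(x)$ in every market. Theorem 2.3 shows that the value function of a finite market determines its shape, and describes all markets, finite or not, with that value function. Theorem 2.4 shows that the value function of a typical one-period market with $d\ge2$ assets and at least $2d+1$ states cannot even be approximated by markets of jump rank less than $d$. So neither one stock nor any other fixed number of stocks suffices.

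The closest earlier work concerns complete markets. There the conjugate of $u_U$ is a multiplicative convolution of the conjugate of $U$ with the law of $dQ/dP$. This law is the relevant invariant; compare Blackwell [B53] and the classification of markets by Armstrong [A18]. Angoshtari and Zariphopoulou [AZ26] solve the corresponding convolution equation by Fourier methods to recover $U$ when the complete market is known. Incomplete markets in which all investors share one dual optimizer are studied in [KSi06], [SST09] and [MSZ20]. In general the dual optimizer moves with the endowment, and no such linear equation is available.

Two other results are related. Kübler and Polemarchakis [KP17] identify beliefs from asset demand, whereas we observe neither assets nor demand. Duffie and Huang [DH85] count the assets needed to complete a market with a given filtration, whereas our lower bound holds over all filtrations. We know of no earlier recovery of an incomplete market, or of its number of assets, from a value function.

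Section 2 contains the three theorems. Section 3 shows that the hypotheses of theorem 2.4 are typical, and that the recovery fails with a continuum of states. Section 4 shows that a generic utility function of exponential order can replace $U_*$ in theorems 2.3 and 2.4.

## 2 The Main Results

The numbers $\lambda_k$ are dense in $\mathbb R$. They are also linearly independent over $\mathbb Q$. Indeed, $\lambda_k=-\mathrm i(w^k-1)/(w^k+1)$, where $w=e^{2\mathrm i}$ is transcendental. A linear relation would therefore be an identity of rational functions of $w$. But its term of highest index $k$ would be the only one with a pole at $e^{\mathrm i\pi/k}$.

Equip $\Theta=(\mathbb R/2\pi\mathbb Z)^{\mathbb N}$ with the metric $\rho(\theta,\sigma)=\sum_k2^{-k}|e^{\mathrm i\theta_k}-e^{\mathrm i\sigma_k}|$. By Kronecker's theorem the points $x\lambda=(x\lambda_k)_k$, $x\in\mathbb R$, are dense in $\Theta$. Put
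$$U_\theta(x)=-e^{-x}\Big(1+\varepsilon\sum_kc_k\cos(\lambda_kx+\theta_k)\Big).$$
Since $(1+\lambda_k^2)c_k\le2^{-k}$, we have for $j=0,1,2$
$$(1-\varepsilon)e^{-x}\le(-1)^{j+1}U_\theta^{(j)}(x)\le(1+\varepsilon)e^{-x},\qquad |U_\theta(x)-U_\sigma(x)|\le\varepsilon\rho(\theta,\sigma)e^{-x}. \tag{4}$$
Thus $U_\theta(x)$ is a bi-Lipschitz function of $e^{-x}$, and the set $\mathcal C=\mathcal C_{U_\theta}(0)$ does not depend on $\theta$. By (1) and (4), the theorem quoted in the introduction applies to each $U_\theta$.

Let $J(\theta)=u_{U_\theta}(0)$, let $X_\theta\in\mathcal C$ be the optimizer, and let $Y_\theta=U'_\theta(X_\theta)$. Translation gives
$$u(x)=e^{-x}J(x\lambda),\qquad \hat F(x)=x+X_{x\lambda}. \tag{5}$$
In economic terms, as the endowment varies our investor imitates a dense subset of the family $(U_\theta)$.

Superscripts $n$ and $\circ$ will indicate the market to which an object belongs. The constants in the following estimates are the same for all markets.

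**Lemma 2.1** For $\theta,\sigma\in\Theta$ and $F\in\mathcal C$:

(i) $E[e^{-X_\theta}]\le3$ and $E[e^{-X_\theta}X_\theta^-]\le2$;

(ii) $|J(\theta)-J(\sigma)|\le\frac32\rho(\theta,\sigma)$;

(iii) $\|e^{-F/2}-e^{-X_\theta/2}\|_2^2\le2\big(J(\theta)-E[U_\theta(F)]\big)$;

(iv) $\|e^{-X_\theta}-e^{-X_\sigma}\|_1\le9\sqrt{\rho(\theta,\sigma)}$.

**Proof** We have $E[e^{-X_\theta}]\le-2J(\theta)\le-2U_\theta(0)\le3$. By (2) at $x=0$,
$$E[e^{-X_\theta}X_\theta^-]\le2E[Y_\theta X_\theta^-]=2E[Y_\theta X_\theta^+]\le3/e.$$
This proves (i). Hence $|E[(U_\theta-U_\sigma)(X_\sigma)]|\le\frac32\rho(\theta,\sigma)$, and (ii) follows by symmetry.

As $U_\theta(x)+\frac12e^{-x}$ is concave,
$$U_\theta\Big(\frac{a+b}2\Big)-\frac{U_\theta(a)+U_\theta(b)}2\ge\frac14\big(e^{-a/2}-e^{-b/2}\big)^2.$$
Apply this to sequences approximating $F$ and $X_\theta$ as in the definition of $\mathcal C$. Their midpoints have expected utility at most $J(\theta)$, and (iii) follows in the limit. For $F=X_\sigma$ the right side of (iii) is at most $6\rho(\theta,\sigma)$. Now (i) and the Cauchy–Schwarz inequality give (iv). ∎

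By (i), the variables $e^{-X_\theta}$ are uniformly integrable over all $\theta$ and all markets.

**Theorem 2.2 (arbitrary markets)** Let $S,S^1,S^2,\dots$ be markets. Then $u^n\to u$ pointwise if and only if, for every $x$, the $U_*$-optimal wealth $\hat F^n(x)$ converges to $\hat F(x)$ in law on $]-\infty,\infty]$. In this case $X^n_\theta\to X_\theta$ in law for every $\theta\in\Theta$.

In particular $u$ determines the law of $\hat F(x)$ for every $x$.

**Proof** Convergence in law implies convergence of the values, by uniform integrability. Conversely, suppose that $u^n\to u$. By (5), density and lemma 2.1 (ii), $J^n\to J$ pointwise on $\Theta$. Put
$$\Phi_\theta(s,\alpha)=E\big[e^{-X_\theta}\sin(sX_\theta+\alpha)\big],$$
the integrand being $0$ on $\{X_\theta=\infty\}$. The integrand is a $(1+|s|)$-Lipschitz function of $e^{-X_\theta}$, so
$$|\Phi_\theta(s,\alpha)-\Phi_\sigma(s,\alpha)|\le9(1+|s|)\sqrt{\rho(\theta,\sigma)}. \tag{6}$$

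**Step 1:** *$\Phi^n_\theta(\lambda_k,\theta_k)\to\Phi_\theta(\lambda_k,\theta_k)$ for all $\theta$ and $k$.*

Let $\sigma$ arise from $\theta$ by adding $t>0$ to the $k$-th coordinate. Optimality gives the usual envelope inequalities
$$E[(U_\sigma-U_\theta)(X_\theta)]\le J(\sigma)-J(\theta)\le E[(U_\sigma-U_\theta)(X_\sigma)].$$
Here $(U_\sigma-U_\theta)(x)=\varepsilon c_ke^{-x}(t\sin(\lambda_kx+\theta_k)+r(x))$ with $|r|\le t^2/2$. By (6),
$$\Big|\frac{J(\sigma)-J(\theta)}{\varepsilon c_kt}-\Phi_\theta(\lambda_k,\theta_k)\Big|\le9(1+|\lambda_k|)\sqrt t+\frac{3t}2.$$
The same bound holds in each $S^n$. Let $n\to\infty$ and then $t\to0$.

**Step 2:** *$X^n_\theta\to X_\theta$ in law.*

By lemma 2.1 (i) the laws are tight on $]-\infty,\infty]$. Let $\mu$ be a limit point and put $\Psi(s,\alpha)=\int_{\mathbb R}e^{-x}\sin(sx+\alpha)\,\mu(dx)$. By uniform integrability, $\Phi^n_\theta\to\Psi$ pointwise along the corresponding subsequence.

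Replace the $k$-th coordinate of $\theta$ by $\alpha$. This moves $\theta$ by at most $2^{1-k}$. Step 1 at the new point and (6) yield
$$|\Psi(\lambda_k,\alpha)-\Phi_\theta(\lambda_k,\alpha)|\le18(1+|\lambda_k|)\,2^{(1-k)/2}.$$
Every real $s$ is the limit of a subsequence of $(\lambda_k)$, so $\Psi=\Phi_\theta$ by continuity. By uniqueness of Fourier transforms, $\mu$ and the law of $X_\theta$ agree on $\mathbb R$. They therefore also have the same mass at $\infty$. ∎

We now pass from the laws of the individual optimizers to the market.

**Theorem 2.3 (finite markets)** Let $S^\circ$ be a finite market with shape $(p,K)$, and let $S$ be any market. The following are equivalent.

(i) $u=u^\circ$.

(ii) $u_U=u^\circ_U$ for every utility function $U$.

(iii) On the space of $S$ there is a $\{1,\dots,N\}$-valued random variable $\ell$ with law $p$ such that

- for each $g\in K$ we have $g_\ell=(H\cdot S)_T$ for some $H$ with $H\cdot S$ bounded;
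- for each $z\in K^\perp$ with $z\ge0$ and $\langle z,1\rangle=1$, the variable $z_\ell$ is the density of an element of $\mathcal M^a(S)$.

If these hold, then for every $U$ and $x$ the unique optimal wealth in $S$ is $f_\ell$, where $f_i$ is the value on $A_i$ of the optimal wealth in $S^\circ$. Two finite markets have the same value function $u$ if and only if they have the same shape.

**Proof** We proceed in four steps. Step 2 is stated for sequences, as it will be used again.

**Step 1:** *There is a non-empty open set $O\subseteq\Theta$ such that, after relabelling, $X^\circ_\theta=\sum_ia_i(\theta)1_{A_i}$ with $a_1(\theta)<\dots<a_N(\theta)$ for all $\theta\in O$. With $b_i(\theta)=U_\theta'(a_i(\theta))$,*
$$K=\operatorname{span}\{a(\theta):\theta\in O\},\qquad K^\perp=\operatorname{span}\{b(\theta):\theta\in O\}. \tag{7}$$

Choose a point of $\Theta$ at which $X^\circ_\theta$ takes the largest possible number of values. By continuity (lemma 2.1 (iv)) and maximality, the level sets and their order are constant on a neighbourhood $O$. For the moment let $A_1,\dots,A_N$ denote these level sets. We shall see that they are the atoms of definition 1.2.

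Let $\mathcal A$ and $\mathcal B$ be the two spans in (7). As random variables, the elements of $\mathcal A$ are gains, and those of $\mathcal B$ are orthogonal to all gains. In particular $\mathcal A\perp\mathcal B$.

By changing only coordinates of large index, we find $\theta\in O$ such that the pairs $(\lambda_k,\theta_k)$ are dense in $\mathbb R\times\mathbb R/2\pi\mathbb Z$. The implicit function theorem, applied to the first order condition, shows that $a$ is differentiable in each $\theta_k$. Let $D$ be the diagonal matrix with entries $-U''_\theta(a_i)$. Differentiating $b_i=U_\theta'(a_i)$ gives
$$\partial_kb+D\,\partial_ka=\varepsilon c_k\Big(\operatorname{Im}\big[(\mathrm i\lambda_k-1)e^{\mathrm i\theta_k}e^{(\mathrm i\lambda_k-1)a_i}\big]\Big)_{i=1}^N.$$
The left side lies in $\mathcal B+D\mathcal A$. If $w$ is orthogonal to this space, then by density $\sum_ip_iw_ie^{-a_i}e^{\mathrm isa_i}=0$ for all real $s$. The $a_i$ are distinct, so $w=0$. Hence $\dim\mathcal A+\dim\mathcal B\ge N$, and therefore $\mathcal B=\mathcal A^\perp$.

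Now take any $U$ and $x$. The function $f\mapsto\sum_ip_iU(f_i)$ attains its maximum on $x+\mathcal A$, because each non-zero vector of $\mathcal A$ has a negative coordinate and $U'(\infty)=0$. At the maximizer, $U'(f)\in\mathcal A^\perp=\mathcal B$ is orthogonal to all gains. So $f$ is the optimal wealth in $S^\circ$. Thus all optimal wealths are constant on the $A_i$, which identifies these sets as the atoms. Finally $\mathcal A\subseteq K\subseteq\mathcal B^\perp=\mathcal A$.

**Step 2:** *Let $S^n$ be markets with $u^n\to u^\circ$ pointwise. Choose terminal gains $G^n_\theta$ of admissible strategies with $E[U_\theta(G^n_\theta)]\ge J^n(\theta)-1/n$. Then there are $\{1,\dots,N\}$-valued variables $\ell_n$, with laws tending to $p$, such that for all $\theta,\sigma\in O$*
$$E\big|Y^n_\theta-b_{\ell_n}(\theta)\big|\to0,\qquad E\big|Y^n_\theta G^n_\sigma-b_{\ell_n}(\theta)a_{\ell_n}(\sigma)\big|\to0. \tag{8}$$

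By theorem 2.2 and lemma 2.1 (iii), both $X^n_\theta$ and $G^n_\theta$ converge in law to $X^\circ_\theta$, their difference tends to zero in probability, and $(e^{-G^n_\theta})_n$ is uniformly integrable. The function $x^+U'_\theta(x)$ is bounded and continuous on $]-\infty,\infty]$. Hence (2) gives
$$E[Y^n_\theta(X^n_\theta)^-]=E[Y^n_\theta(X^n_\theta)^+]\to E[Y^\circ_\theta(X^\circ_\theta)^+]=E[Y^\circ_\theta(X^\circ_\theta)^-].$$
The non-negative variables $Y^n_\theta(X^n_\theta)^-$ thus converge in law and in expectation, so they are uniformly integrable. By (4) and the elementary inequality $e^{-x}g^-\le e^{-x}x^-+e^{-g}$, the negative parts of $Y^n_\theta G^n_\sigma$ are uniformly integrable too. Moreover, by the supermartingale property,
$$E[Y^n_\theta G^n_\sigma]\le0. \tag{9}$$

A limit point of the joint laws of $(X^n_\theta,G^n_\sigma)$ gives some mass $\gamma_{ij}$ to $(a_i(\theta),a_j(\sigma))$, and both marginals of $\gamma$ equal $p$. By (9) and Fatou's lemma,
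$$\sum_{i,j}\gamma_{ij}b_i(\theta)a_j(\sigma)\le0=\sum_ip_ib_i(\theta)a_i(\sigma). \tag{10}$$
We now use the rearrangement argument familiar from [D88]. Up to additive constants, both $-b(\theta)$ and $a(\sigma)$ are combinations of the vectors $(1_{\{i>r\}})_i$, $1\le r<N$, with strictly positive coefficients. Also $\gamma[i>r,\,j>s]\le p[i>r\vee s]$. So (10) forces equality for all $r,s$. Taking $r=s$ shows that $\gamma$ is concentrated on the diagonal.

Fix $\theta^0\in O$, and let $\ell_n$ be the least index minimizing $|e^{-a_i(\theta^0)}-e^{-X^n_{\theta^0}}|$. We have shown that $G^n_\sigma-a_{\ell_n}(\sigma)$, and hence $X^n_\sigma-a_{\ell_n}(\sigma)$, tends to zero in probability for every $\sigma\in O$. So both differences in (8) tend to zero in probability. The first is uniformly integrable. The second has uniformly integrable negative parts, and by (9) its expectations have non-positive upper limit. This proves (8).

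**Step 3:** *(i) implies (iii).*

Apply step 2 with $S^n=S$. Then $\ell_n=\ell$ does not depend on $n$, and $Y_\theta=b_\ell(\theta)>0$ for $\theta\in O$. Thus $X_\theta=a_\ell(\theta)$, and the measure in (2) is equivalent to $P$. By the theorem quoted in the introduction, $a_\ell(\theta)$ is the terminal value of an integral $H\cdot S$ which is a uniformly integrable martingale under that measure. This integral is therefore bounded. The first assertion of (iii) follows from (7) by linearity.

If $\tau$ is a stopping time with $S^\tau$ bounded, $s<t$ and $B\in\mathcal F_s$, then $E[z_\ell1_B(S^\tau_t-S^\tau_s)]=0$ for $z=b(\theta)$. By (7) this holds for all $z\in K^\perp$, which gives the second assertion.

**Step 4:** *(iii) implies (ii) and the remaining statements.*

Fix $U$ and $x$, and let $f\in x+K$ be the optimal vector from step 1. Write $U'(f)=yz$ with $y>0$, $z\in K^\perp$ and $\langle z,1\rangle=1$. By (iii), $f_\ell$ is attainable from $x$ in $S$. Suppose that $G\le x+(H\cdot S)_T$ with $H$ admissible and $U(G)$ integrable. Then $E[z_\ell G]\le x=E[z_\ell f_\ell]$. Hence the non-negative variable
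$$U(f_\ell)+yz_\ell(G-f_\ell)-U(G)$$
has expectation at most $E[U(f_\ell)]-E[U(G)]$. So $f_\ell$ is optimal and (ii) holds. By strict concavity every maximizing sequence tends to $f_\ell$ in probability, which gives uniqueness in $\mathcal C_U(x)$.

Clearly (ii) implies (i). If $S$ is finite and (iii) holds, then its optimal wealths generate $\sigma(\ell)$, and by (7) the variable $g_\ell$ is a gain exactly when $g\in K$. So $S$ has shape $(p,K)$. Conversely, step 1 expresses all value functions of a finite market through its shape. ∎

Theorem 2.3 does not say at what times $\ell$ is revealed, or how many assets are used to replicate the claims in $K$. For most one-period markets with enough states, no asset can be saved by revealing $\ell$ gradually.

In a *one-period market*, $S_t=0$ and $\mathcal F_t$ is trivial for $t<T$. Suppose that there are $N$ states and $d$ linearly independent payoffs, with span $K$. Put $K_1=K+\mathbb R1$, which has dimension $d+1$. We say that the market is in *general position* if

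- **(P1)** no non-zero vector of $K_1$ has more than $d$ zero coordinates;
- **(P2)** the only vectors $r\in\mathbb R^N$ with $rK\subseteq K_1$ are the constants;
- **(P3)** the optimal wealths separate the states, so that the shape is $(P,K)$.

Lemma 3.1 shows that these conditions hold almost always if $d\ge2$ and $N\ge2d+1$. Note that (P1) implies that $K$ separates the states. By (P2) there is no state at which all of $K$ vanishes, since otherwise we could take its indicator as $r$.

**Theorem 2.4 (number of assets)** Let $S^\circ$ be a one-period market in general position with $d\ge2$ assets and $N\ge2d+1$ states. There are $\eta>0$ and finitely many endowments $x_1,\dots,x_q$ such that every market $S$ with
$$|u(x_j)-u^\circ(x_j)|<\eta,\qquad j=1,\dots,q,$$
has jump rank at least $d$. In particular $S$ has at least $d$ assets and is not continuous.

**Proof** Otherwise there are markets $S^n$ of jump rank less than $d$ with $u^n\to u^\circ$ at all rational points. By (5) and lemma 2.1 (ii) the convergence holds everywhere. We derive a contradiction. For vectors $\pi,f$ write $\pi(f)=\sum_i\pi_if_i$.

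**Step 1:** *Let $\pi$ be a probability vector and $w:K\to\mathbb R$ a linear map, with $\pi(zg)=w(g)\pi(z)$ for all $g\in K$ and $z\in K^\perp$. Then $\pi=p$ or $\pi$ is a point mass.*

The space $K'=\{g-w(g)1:g\in K\}\subseteq K_1$ has dimension $d$, and the hypothesis says that $(\pi/p)K'\subseteq K$. If $\pi$ has full support, equality holds. Then $(p/\pi)K\subseteq K_1$, and $\pi=p$ by (P2).

If some $\pi_i=0$, then $(\pi/p)K'$ is a proper subspace of $K$. So some non-zero vector of $K'$ vanishes on the support of $\pi$. By (P1) this support has at most $d$ points. Each vector of $(\pi/p)K'$ then has at least $N-d\ge d+1$ zeros, and so vanishes. Hence every $g\in K$ is constant on the support of $\pi$, which must be a single state.

**Step 2:** *Wealth and density processes are asymptotically functions of the conditional law of $\ell_n$.*

By (7), choose a basis $g^1,\dots,g^d$ of $K$ among the $a(\theta)$, and a basis $z^0,\dots,z^{N-d-1}$ of $K^\perp$ among the strictly positive vectors $b(\theta)/\langle b(\theta),1\rangle$. We suppress the index $n$. By (8) there are admissible gains processes $W^j=H^j\cdot S$ and measures $Q^k\in\mathcal M^a(S)$, with density processes $Z^k$, such that
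$$E|Z^k_T-z^k_\ell|\to0,\qquad E|Z^k_TW^j_T-z^k_\ell g^j_\ell|\to0. \tag{11}$$
Mixing with a sufficiently small weight of an element of $\mathcal M^e(S)$ preserves (11). We may therefore assume $Q^k\in\mathcal M^e(S)$.

For stopping times $\tau\le T$, which may depend on $n$, let $\pi_\tau$ be the conditional law of $\ell$ given $\mathcal F_\tau$. The $P$-supermartingale $Z^kW^j$ starts at zero. So $Z^k_\tau W^j_\tau-E[Z^k_TW^j_T|\mathcal F_\tau]$ is non-negative, and its expectation is at most $-E[Z^k_TW^j_T]\to0$. Consequently
$$E|Z^k_\tau-\pi_\tau(z^k)|\to0,\qquad E|Z^k_\tau W^j_\tau-\pi_\tau(z^kg^j)|\to0. \tag{12}$$

**Step 3:** *Asymptotically, $\ell$ is known as soon as these processes leave a small neighbourhood of their starting point.*

Write $g_i=(g^1_i,\dots,g^d_i)$, and let $|\cdot|$ be the maximum norm. The vectors $g_i$ are non-zero and span $\mathbb R^d$. So
$$\kappa=\min_{\|\nu\|_1=1}\max_i|\nu\cdot g_i|>0.$$
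Fix $0<\delta<\min(\frac12,\kappa,\min_i|g_i|)$. Let $R=((W^j)_j,(Z^k-1)_k)$ and
$$\tau=\inf\{t:|R_t|\ge\delta\}\wedge T.$$
By (11), $W_T-g_\ell\to0$ in probability. Hence $P[|R_\tau|\ge\delta]\to1$.

By (12), $R_\tau-\mathcal R(\pi_\tau)\to0$ in probability, where
$$\mathcal R(\pi)=\big((\pi(z^0g^j)/\pi(z^0))_j,\ (\pi(z^k)-1)_k\big)$$
is continuous and $\mathcal R(p)=0$. Again by (12), any limit in law $\pi$ of $\pi_\tau$ almost surely satisfies the hypothesis of step 1, with $w(g)=\pi(z^0g)/\pi(z^0)$. It also satisfies $|\mathcal R(\pi)|\ge\delta$, so it is almost surely a point mass.

The expected mass that $\pi_\tau$ gives to $\ell$ is $E[\sum_i\pi_{\tau,i}^2]$, and this therefore tends to one. Thus (12) improves to
$$W_\tau-g_\ell\to0\ \text{ in probability},\qquad E|Z^k_\tau W^j_\tau-z^k_\ell g^j_\ell|\to0. \tag{13}$$

**Step 4:** *There is a constant $C$, independent of $\delta$, such that for all predictable sets $B=B^n$ and all $j,k$*
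$$\limsup_n\big|E\big[1_B(\tau)\,g^j_\ell\,(z^k_\ell-z^0_\ell)\big]\big|\le C\delta. \tag{14}$$

We need a continuous-time version of an inequality of Burkholder [B73]. If $M$ is a local martingale with $M_0=0$, $|M|\le c$ before $\tau$, and $M_\tau$ integrable, then
$$E\big[[M]_{\tau-}\big]\le2c\,E|M_\tau|. \tag{15}$$
Indeed, the local martingale $([M]-M^2)^\tau$ is at least $-c^2$ before $\tau$. At $\tau$ it equals $[M]_{\tau-}+M_{\tau-}^2-2M_\tau M_{\tau-}$. It has an integrable lower bound, so it is a supermartingale, and (15) follows.

Work under $Q=Q^0$ and put $L=Z^k/Z^0$. The processes $W^j$, $L$ and $W^jL$ are $Q$-local martingales, hence so is $[W^j,L]$. Before $\tau$ we have $|W^j|\le\delta$ and $|L-1|\le4\delta$. Also $E_Q|L_\tau-1|\le2$, and for large $n$ we have $E_Q|W^j_\tau|\le|z^0g^j|+1$ by (12). By (15) and the Kunita–Watanabe inequality,
$$E_Q\int_{[0,\tau[}\big|d[W^j,L]\big|\le C_1\delta.$$
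For the jump at $\tau$,
$$\big|\Delta W^j_\tau\Delta L_\tau-W^j_\tau(L_\tau-1)\big|\le\delta|L_\tau-1|+4\delta|W^j_\tau|+4\delta^2,$$
and the right side has $Q$-expectation at most $C_2\delta$. The constants $C_1,C_2$ depend only on the chosen bases.

Since $W^j_\tau$ is integrable under $Q^0$ and $Q^k$, the local martingale $[W^j,L]^\tau$ has integrable variation. Therefore $E_Q\int_0^\tau1_B\,d[W^j,L]=0$, and
$$\big|E\big[1_B(\tau)W^j_\tau(Z^k_\tau-Z^0_\tau)\big]\big|=\big|E_Q\big[1_B(\tau)W^j_\tau(L_\tau-1)\big]\big|\le(C_1+C_2)\delta.$$
Now (13) gives (14).

**Step 5:** *A jump rank less than $d$ allows one state to be excluded in advance, which contradicts step 4.*

We have $\Delta W_t=H_t\Delta S_t$, where $H$ is the matrix with rows $H^j$. So $\Delta W_t$ lies in the span of fewer than $d$ predictable vectors $H_t\Gamma^1_t,\dots,H_t\Gamma^r_t$. The Gram–Schmidt procedure yields a predictable $\nu$ with $\|\nu_t\|_1=1$ and $\nu_t\cdot\Delta W_t=0$.

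Let $\iota_t$ be the least index $i$ maximizing $|\nu_t\cdot g_i|$. This process is predictable, and $|\nu_\tau\cdot g_{\iota_\tau}|\ge\kappa$. On the other hand,
$$|\nu_\tau\cdot W_\tau|=|\nu_\tau\cdot W_{\tau-}|\le\delta<\kappa.$$
By (13), $P[\ell=\iota_\tau]\to0$.

Take a limit point of the matrices $(P[\iota_\tau=h,\ \ell=i])_{h,i}$ as $n\to\infty$, and then a limit point $(\mu^h_i)$ of these as $\delta\to0$. Then $\sum_h\mu^h=p$ and $\mu^h_h=0$. Step 4 with $B=\{\iota=h\}$ gives
$$\big\langle(\mu^h/p)\,g^j,\ z^k-z^0\big\rangle=0\quad\text{for all }j,k.$$
The vectors $z^k-z^0$ span $K_1^\perp$, so $(\mu^h/p)K\subseteq K_1$. By (P2), $\mu^h$ is a multiple of $p$. Since $\mu^h_h=0$, it vanishes. This holds for every $h$, contradicting $\sum_h\mu^h=p$. ∎

**Remark 2.5** Let $\mathcal V_d$ be the pointwise closure of the set of value functions of $U_*$ in markets with at most $d$ assets. Theorem 2.4 and lemma 3.1 give
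$$\mathcal V_1\subsetneq\mathcal V_2\subsetneq\mathcal V_3\subsetneq\cdots.$$
Incompleteness is essential in theorem 2.4. The construction in the proof of [S01, proposition 3.3] reproduces the law of $dQ/dP$ of any finite complete market with one continuous stock, and hence reproduces all its value functions. The obstruction above is a system of orthogonality relations which cannot be built from steps of low rank. This idea is borrowed from the study of rank-one convexity (compare [Sv92]), although we use no result of that theory.

**Remark 2.6** In a finite market $u$ is real analytic, by the analytic implicit function theorem. So two finite markets have the same shape as soon as their value functions agree on an arbitrarily short open interval of endowments.

## 3 Examples

We first check that theorem 2.4 describes the typical case. Parametrize one-period markets by $P$ and the payoff matrix $S_T\in\mathbb R^{N\times d}$. Absence of arbitrage and of redundant assets means that $0$ is interior to the convex hull of the $N$ rows. These parameters form an open set.

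**Lemma 3.1** Let $d\ge2$ and $N\ge2d+1$. The markets in general position contain an open set of parameters of full Lebesgue measure. One such market has states $t_i=i-\frac{N+1}2$, probabilities proportional to $e^{t_i}$, and payoffs
$$S^j_T(t)=t^j-\frac1N\sum_{i=1}^Nt_i^j,\qquad j=1,\dots,d.$$

**Proof** In the stated market $K_1$ consists of the polynomials of degree at most $d$, so (P1) holds. The uniform measure is a martingale measure, with density proportional to $e^{-t}$. So $t=S^1_T$ is the optimal gain for exponential utility, and (P3) holds.

For (P2), note that $g=S^d_T+S^2_T\in K$ has degree $d$ and $g(0)<0$. Suppose that $rt=q_1$ and $rg=q_2$ on the states, with $q_1,q_2\in K_1$. The polynomial $q_1g-q_2t$ has degree at most $2d$ and $N$ zeros, so it vanishes. Hence $q_1=qt$ and $q_2=qg$ for a polynomial $q$, which is constant by comparison of degrees. As $t$ and $g$ have no common zero, $r=q$.

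For general payoffs, (P1) says that all maximal minors of the matrix $(1,S_T)$ are non-zero. Given (P1), condition (P2) says that the linear system
$$rS^j_T=\beta_{j0}1+\sum_l\beta_{jl}S^l_T,\qquad j=1,\dots,d,$$
in the unknowns $(r,\beta)$ has a solution space of the least possible dimension, namely one. These are rank conditions, and the example satisfies them. So they hold outside a proper algebraic set of payoff matrices.

Fix such a matrix without arbitrage. By (P1), some $g\in K$ takes $N$ distinct values. If $Q$ is an equivalent martingale measure and $P$ is proportional to $e^gQ$, then $g$ is the exponential optimizer. This optimizer depends analytically on the parameters. Hence it separates the states for almost every $P$, and the set of parameters where it does so is open. ∎

Under the conditions of theorem 2.3, the value function determines the joint law of the optimal wealths of all investors. In particular it determines the number of mutual funds they need. With a continuum of states this fails, even in one period and even if all value functions are known.

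**Proposition 3.2** There are two one-period markets, each with three assets and bounded payoffs, such that

(i) they have the same value function for every utility function;

(ii) in the first, the optimal gains of all investors lie in a space of dimension two;

(iii) in the second, three investors have linearly independent optimal gains.

**Proof** We replace a factor of a polynomial by its conjugate, as in the classical examples of non-uniqueness in phase retrieval [W63]. Write portfolios as $h=(h_0,\zeta)\in\mathbb R\times\mathbb C=\mathbb R^3$, and put
$$A(h)=h_0^2+\mathrm i|\zeta|^2,\qquad f_1(h)=\operatorname{Re}(\zeta A\bar A),\qquad f_2(h)=\operatorname{Re}(\zeta A^2).$$
The $f_j$ are real homogeneous polynomials of degree five.

Let $\mathbb B$ be the open unit ball, and let $\psi\ge0$ be a non-zero smooth radial function with compact support in $\mathbb B$. For small $\eta>0$, the function $|\mathbb B|^{-1}+\eta f_j(\partial)\psi$ is a strictly positive probability density on $\mathbb B$, for $j=1,2$. Let $\xi_j$ have this density, and let the payoff vector of market $j$ be $\xi_j+(m_0,0)$ with $m_0=\frac1{20}$. The origin is interior to its support. So there is no arbitrage, each investor has a unique optimal portfolio, and (1) holds.

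For smooth $\varphi$, integration by parts gives
$$E[\varphi(h\cdot\xi_j)]=\frac1{|\mathbb B|}\int_{\mathbb B}\varphi(h\cdot r)\,dr-\eta f_j(h)\int\varphi^{(5)}(h\cdot r)\psi(r)\,dr. \tag{16}$$
Both integrals depend on $h$ only through $|h|$. Hence the law of the gain of $h$ in market $j$ is the same function of $(h_0,|h|,f_j(h))$ for $j=1,2$.

The map $h\mapsto h'=(h_0,\zeta A^2/|A|^2)$, with $0\mapsto0$, is a bijection. It preserves $h_0$ and $|h|$, and $f_1(h')=f_2(h)$. So the two markets offer the same distributions of gains, which proves (i).

The polynomial $f_1$ is invariant under $\zeta\mapsto\bar\zeta$. By uniqueness, every optimal portfolio in the first market has real $\zeta$. This proves (ii).

For (iii), take a utility function $U$ equal to $x-x^2/2$ on $[-\frac12,\frac12]$. For $t\ge0$ let $h(t)$ be the optimal portfolio in the second market for the utility $U(x)-te^{-x}$ and endowment zero. By (16), $\xi_2$ has mean zero and covariance $\frac15\mathrm{Id}$. It follows that $h(0)=(m_0/(m_0^2+\frac15),0)$, whose gain is less than $\frac13$ in absolute value. By the implicit function theorem $h(t)$ is continuous for small $t$.

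Near $h(0)$, formula (16) gives the expected utility in the form
$$\Lambda_t(h)-t\,c(h)f_2(h),$$
where $\Lambda_t$ and $c>0$ are smooth and invariant under rotations of $\zeta$. At $\zeta=0$ the derivative in the direction $\operatorname{Re}\zeta$ is $-tc(h)h_0^4$. Hence $\zeta(t)\ne0$ for small $t>0$. Optimality under rotations of $\zeta$ then forces $\zeta A^2$ to be real and negative. That is,
$$\frac{\zeta(t)}{h_0(t)}=-s\,e^{-2\mathrm i\arctan s^2},\qquad s=\frac{|\zeta(t)|}{h_0(t)}.$$
Here $s>0$, and $s\to0$ as $t\to0$. Two such points with different small values of $s$ are not collinear with $0$. The corresponding portfolios, together with $h(0)$, are therefore linearly independent, and so are their gains. ∎

## 4 Generic utility functions

The arithmetic in (3) serves to make the example explicit. Let $\mathcal U$ be the set of functions
$$U^w(x)=-\int_x^\infty(s-x)e^{-s}w(s)\,ds,\qquad w:\mathbb R\to[\tfrac12,\tfrac32]\text{ measurable}.$$
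These are utility functions with reasonable asymptotic elasticity, and they include all the $U_\theta$. Under locally uniform convergence, which corresponds to weak-star convergence of $w$, the set $\mathcal U$ is compact and metrizable.

**Proposition 4.1** For all $U$ in a dense $G_\delta$ subset of $\mathcal U$, theorems 2.3 and 2.4 hold with $u_U$ in place of $u$.

**Proof** The shift $U\mapsto e^xU(x+\cdot)$ replaces $w$ by $w(x+\cdot)$. Since $w$ can be prescribed independently on two long disjoint intervals, any non-empty open subset of $\mathcal U$ has a shift meeting any other. By Baire's theorem, the functions with dense orbit form a dense $G_\delta$ set.

The proof of lemma 2.1 (i) applies to all of $\mathcal U$, and the domain $\mathcal C$ is unchanged. Also $|U-\tilde U|\le e^{-x}$ for $U,\tilde U\in\mathcal U$. Inserting each optimizer into the other problem gives, in every market and for every $R>0$,
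$$|u_U(0)-u_{\tilde U}(0)|\le\sup_{[-R,R]}|U-\tilde U|+e^{-R}+\frac2R.$$
So the maps $U\mapsto u_U(0)$ are equicontinuous on $\mathcal U$ over all markets.

Let $U$ have dense orbit, and suppose that $u^n_U\to u^\circ_U$ at all rational points. The value at zero for the utility $e^xU(x+\cdot)$ is $e^xu_U(x)$, and the rational shifts of $U$ are dense in $\mathcal U$. By equicontinuity, $u^n_{\tilde U}(0)\to u^\circ_{\tilde U}(0)$ for all $\tilde U\in\mathcal U$. Taking the shifts of $U_*$ gives $u^n\to u^\circ$ pointwise.

For a constant sequence this reduces the first assertion to theorem 2.3. For markets of jump rank less than $d$, and $S^\circ$ as in theorem 2.4, it is the convergence excluded in the proof of that theorem. ∎

We do not characterize the utility functions with these properties. In particular we leave open whether a finite sum of exponentials can have them.
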